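\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Err}{\mathit{Err}}
\renewcommand{\figurename}{Algorithm}

\begin{document}
\title{Certificates versus Communication in\\Checking Big Data Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor $n^{o(1)}$, how much a certificate helps in checking several basic operations of Big Data frameworks. If $n$ input and output elements of polylogarithmic length are spread evenly over $p$ processors, a certificate of $H\le n/p$ bits \emph{in total} reduces the bottleneck communication volume to $n/(pH)$, and no further. This holds for minimum and all other idempotent aggregations, medians of distinct values, duplicate removal, joins of duplicate-free relations, floating-point sums up to a tolerance, and aggregation over any fixed finite commutative monoid that is not a group. Checkers built only from broadcasts and reductions need volume $\Omega(n/H)$. Our checkers are non-interactive, treat the operation as a black box, and leave its result distributed. The bounds do not include local work or the cost of producing the certificate.
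\end{abstract}

\section{Introduction}

A \emph{checker} tests whether the asserted result of an operation is correct. On a large distributed machine it should communicate much less than the operation itself. H\"ubschle-Schneider and Sanders~\cite{HS} achieved this for sum aggregation, sorting and related operations, by comparing short fingerprints of input and output.

Other operations that bring together elements with equal keys resisted their approach. Their median checker needs the whole result at every processing element (PE). Their minimum checker needs the whole result and a certificate at every PE. With many keys, this is more data than a PE's share of the input. For Join and GroupBy they check only an internal phase of the operation. They asked for lower bounds, whether the certificate or the replicated result can be avoided, and whether floating-point sums can be checked.

We address these questions with one trade-off. Let each of $p\ge2$ PEs hold at most $m$ input and output elements, let $n=mp$, and let keys and values have $w\ge\log n$ bits. Write $H$ for the total length of the certificate and $v$ for the \emph{bottleneck volume}, the largest number of bits sent and received by any PE.

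\begin{thm}\label{thm:main}
Consider an operation in the upper part of Table~\ref{tbl}, under the condition given there. For every power of two $R$ with $2\le R\le n$, and $d=\lceil\log_R p\rceil$, it has a checker with
\begin{equation}\label{eq:main}
v=R\cdot w^{O(1)},\qquad H=\lceil m/R\rceil\cdot w^{O(d)},\qquad O(\log p)\text{ message startups},
\end{equation}
and failure probability $2^{-w}$. Both result and certificate may be distributed. Conversely, every checker for the operation with failure probability at most $1/3$ has $(H+1)\,v=\Omega(m)$.
\end{thm}

Let $w$ be polylogarithmic in $n$. The bounds then match up to polylogarithmic factors when $p^{\varepsilon}\le R\le m$ for a constant $\varepsilon>0$. They match up to $n^{o(1)}$ along the entire trade-off, since $w^{O(d)}=n^{o(1)}$ once $R\ge2^{\sqrt{\log n}}$.

The lower bound is a simple reduction that involves only two PEs. The main point is that it is tight: \emph{a certificate barely longer than two PEs need serves all $p$ of them}. If the certificate is shared out, the optimal cost per PE in certificate bits and communication is $(1+\sqrt n/p)\,n^{o(1)}$, and it is polylogarithmic for $p\ge n^{1/2+\varepsilon}$ (Corollary~\ref{cor:balanced}). Combining fingerprints by reductions cannot achieve this, because all such checkers have $(H+1)v=\Omega(n)$.

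Our checker hashes the keys into about $m/R$ classes, which takes no data exchange. Each class could be checked by a small shuffle with about $R$ keys per PE. The PEs instead run a \emph{single} small shuffle on a random linear combination of all classes, and the certificate is a polynomial that predicts the outcome. Its length is the number of classes times the algebraic degree of the shuffle. A direct construction has degree about $p$ or more. We reduce the degree to $w^{O(d)}$.

These are results about communication. We bound the local work by a polynomial only for minimum, maximum, duplicate removal and Join, and our certificates cost more to produce than the results they certify. For arbitrary reduce functions on $w$-bit values, a gap of a factor $p$ remains.

\begin{table}
\caption{Main results. All checkers have volume $v=R\,w^{O(1)}$ and need $O(\log p)$ startups. Here $m=n/p$ and $d=\lceil\log_Rp\rceil$. Reduce functions are associative and commutative.}\label{tbl}
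\centering\small
\begin{tabular}{llll}\toprule
Operation & Condition & Certificate length $H$ & Lower bound on $H+1$\\\midrule
Min, Max, idempotent agg. & at least two values & $\lceil m/R\rceil w^{O(d)}$ & $\Omega(m/v)$\\
Median agg. & distinct values per key & same & same\\
Duplicate removal & & same & same\\
Join & duplicate-free inputs & same & same\\
Floating-point sum agg. & tolerance (Section~\ref{ss:fp}) & same & same\\
Agg.\ over a finite monoid & fixed, not a group & same & same\\\midrule
GroupBy, any function & groups of size $w^{O(1)}$ & same & same, for some functions\\
Agg., any reduce function & & $p\lceil m/R\rceil w^{O(d)}$ & same, unless a group\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{s:prelim}

We use the machine model of~\cite{HS}: communication is point-to-point and single-ported, and startups and volume are counted separately. Broadcasting or all-reducing $b$ bits takes volume $O(b+\log p)$ and $O(\log p)$ startups. The placement of the elements is arbitrary. Logarithms are binary, $a..b$ means $\{a,\dots,b\}$, and $\poly(w)$ means $w^{O(1)}$. The expression $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise. The \emph{identifier} of an element is its PE together with its local position.

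\paragraph{Error Model and Certificates} A certificate is an untrusted string of $H$ bits. For a correct result, some certificate must make the checker accept with certainty. For an incorrect result, no certificate may be accepted with probability above the failure probability. The checker draws its random bits after result and certificate are fixed, and all PEs learn the verdict.

Our checkers take the certificate in blocks of $\poly(w)$ bits, dealt evenly, so that a PE holds $H/p+\poly(w)$ bits. Seeds and other short global data in the certificate are broadcast by the checker. Our lower bounds let every PE read the entire certificate.

Several tests can share their messages. If we accept only when all tests accept, the failure probability does not grow, since one fixed false claim has to survive its test.

\paragraph{Aggregation} A \emph{reduce function} $\oplus$ is an associative and commutative operation with neutral element $0$ on a set of $w$-bit values, i.e., a finite commutative monoid. Aggregation returns, for each key in the input, the $\oplus$-sum of its values. An asserted result is \emph{well-formed} if it contains exactly one pair $(j,o_j)$ for each input key $j$, and nothing else.

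\paragraph{Modulus Amplification} Let $A(y)=y^2(3-2y)$, so that $1-A(y)=(1-y)^2(1+2y)$. If $y\equiv b\pmod N$ with $b\in\{0,1\}$, then $A(y)\equiv b\pmod{N^2}$. Hence the $\lceil\log\ell\rceil$-fold iterate $A_\ell$ satisfies
\begin{equation}\label{eq:amp}
y\equiv b\pmod q\quad\Longrightarrow\quad A_\ell(y)\equiv b\pmod{q^\ell}\qquad(b\in\{0,1\}).
\end{equation}
It has degree at most $3\ell^2$ and coefficients of $O(\ell^2)$ bits.

\paragraph{Galois Rings} For a prime $q$, let $\mathcal R=(\Z/q^\ell)[Y]/(f)$, where $f$ is monic of degree $\kappa$ and irreducible modulo $q$. Let $E\subseteq\mathcal R$ be the $q^\kappa$ elements with coefficients in $0..q-1$. Since $\mathcal R/q\mathcal R$ is a field and $q$ is nilpotent, distinct elements of $E$ differ by a unit. Lagrange interpolation at points of $E$ therefore works as over a field. Splitting off linear factors shows that a nonzero polynomial of degree $D$ over $\mathcal R$ has at most $D$ roots in $E$.

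\section{Related Work}

For two PEs, a checker with a certificate is a Merlin--Arthur communication protocol. Aaronson and Wigderson~\cite{AW} gave such a protocol for disjointness of subsets of $1..N$, which achieves $Hv=\tilde O(N)$, and Klauck~\cite{Kla} proved a nearly matching lower bound. Annotated data streams~\cite{CCMT,CCGT} extend this protocol to frequency statistics, including those of sparse inputs. The verifiers there rely on linear sketches, which $p$ PEs can combine by a reduction. By Theorem~\ref{thm:lower}, that route cannot give $(H+1)v=o(n)$. We are not aware of earlier checkers for our operations that gain a further factor of $p$.

Crescenzi, Fraigniaud and Paz~\cite{CFP} apply the two-party trade-off at each node of a network to certify triangle-freeness. Naor, Parter and Yogev~\cite{NPY} verify general computations in a network, using proofs whose total length is at least the running time. Polylogarithmic cost is possible for many problems if the checker may interact with a prover over many rounds~\cite{GKR,CTY,NPY}. We keep the non-interactive model of~\cite{HS} and make no cryptographic assumptions.

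Section~\ref{s:batch} is assembled from known tools. Its outline is Williams' proof system for batch evaluation of low-degree circuits~\cite{Wil}; related encodings are used for distributed computation in~\cite{BK,LCC}. We combine it with the polynomials of Razborov and Smolensky~\cite{Raz87,Smo}, modulus amplification as developed by Toda, Yao, and Beigel and Tarui (see~\cite{BT}), and interpolation over Galois rings as in~\cite{ACDEY}. Butterfly routing with combining is due to Ranade~\cite{Ran}. Roughgarden, Vassilvitskii and Wang~\cite{RVW} represent shuffles by polynomials to prove round lower bounds. Their degree grows by the fan-in of a machine in each round. Our main step, in Section~\ref{s:keyed}, turns one large shuffle into a batch of small ones whose degree grows by only $\poly(w)$ per round.

\section{Batches of Circuit Evaluations}\label{s:batch}

A \emph{distributed circuit} is a Boolean circuit in which every input and gate belongs to a PE. For a prime $q$, we allow NOT gates, OR and $\mathrm{MOD}_q$ gates of unbounded fan-in, and \emph{table gates}, which compute arbitrary functions. A $\mathrm{MOD}_q$ gate returns $[\sum_i x_i\not\equiv0\bmod q]$. Constants and repeated wires are allowed, and AND is built from OR and NOT.

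Let $G$ be the total number of inputs, gates and wires, and let $t\ge1$ be the depth. Let $\Delta\ge1$ bound the product of the fan-ins of the table gates on any path. The circuit comes with a fixed \emph{schedule} of messages that evaluates it, in which each message carries a fixed list of input and gate values.

\begin{thm}\label{thm:batch}
Let $C$ assignments to the inputs be given, called \emph{columns}, where each PE knows its own inputs in all columns. Suppose that $q$, $t$ and $\log(CG\Delta)$ are at most $\poly(w)$, and that the schedule has volume $s\ge1$ and $O(\log p)$ startups. For any set of marked gates, an asserted number $N$ of pairs (column, marked gate) with value~$1$ can be checked with
\[H=C\Delta\,w^{O(t)},\qquad v=s\poly(w),\qquad O(\log p)\text{ startups},\]
and failure probability $2^{-w}$.
\end{thm}

We first replace the gates by polynomials. Let $\ell$ be minimal with $q^\ell>CG$, and fix a basis of $\F_{q^\ell}$ over $\F_q$. The certificate names an element $\theta\in\F_{q^\ell}$. Let $\theta_{i,1},\dots,\theta_{i,\ell}\in0..q-1$ be the coordinates of $\theta^i$. An OR gate with inputs $x_0,x_1,\dots$ becomes
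\begin{equation}\label{eq:or}
A_\ell\Big(1-\prod_{a=1}^{\ell}\Big(1-\big(\textstyle\sum_i\theta_{i,a}x_i\big)^{q-1}\Big)\Big).
\end{equation}
A $\mathrm{MOD}_q$ gate becomes $A_\ell((\sum_ix_i)^{q-1})$, a NOT gate becomes $1-x$, and a table gate becomes its multilinear polynomial, which has integer coefficients. By composition, each gate $g$ yields a polynomial $y_g$ over $\Z/q^\ell$ in the inputs of the circuit, of degree at most $\Delta(3q\ell^3)^t$. For an input $g$, let $y_g$ be its variable. Define
\[\Out=\sum_{g\text{ marked}}y_g,\qquad \Err=\sum_{g\text{ an OR gate}}(1-y_g)\sum_{\text{wires }g'\to g}y_{g'}.\]

\begin{lem}\label{lem:err}
For every $\theta$, if the sum of $\Err$ over all columns is $0$ modulo $q^\ell$, then in every column each $y_g$ equals the value of $g$. Moreover, this sum is $0$ for some $\theta$.
\end{lem}
\begin{proof}
On Boolean arguments, (\ref{eq:or}) equals $[\sum_ix_i\theta^i\ne0]$ modulo $q^\ell$, by Fermat's little theorem and~(\ref{eq:amp}). The polynomials for the other gate types are exact. Thus every $y_g$ is $0$ or $1$ in every column, whatever $\theta$ is. The only possible mistake is an OR gate that returns $0$ although one of its arguments is $1$. The sum of $\Err$ counts these arguments. There are at most $CG<q^\ell$ of them, so it vanishes only if there are none.

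For the second claim, consider the true evaluation of the circuit. Each column and OR gate with a nonzero argument vector give a nonzero polynomial $\sum_ix_iY^i$, which has fewer roots than the gate has wires. Together these polynomials have fewer than $q^\ell$ roots. If $\theta$ is none of them, induction over the gates shows that no mistake occurs.
\end{proof}

Now let $D=2C\Delta(3q\ell^3)^t$. Take $\mathcal R$ and $E$ from Section~\ref{s:prelim}, with $\kappa$ minimal such that $|E|\ge2^wD$. Fix distinct $\xi_1,\dots,\xi_C\in E$. For each input $u$ of the circuit, let $u(X)$ be the polynomial of degree below $C$ whose value at $\xi_c$ is the value of $u$ in column $c$. Substituting these into $\Out$ and $\Err$ gives polynomials $Q_{\Out},Q_{\Err}\in\mathcal R[X]$ of degree at most $D$. The certificate lists their coefficients, and Algorithm~\ref{alg} tests it.

\begin{figure}
\begin{tabbing}
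\quad\=\quad\=\kill
\textbf{def} checkBatch($N$; certificate $\theta,Q'_{\Out},Q'_{\Err}$)\\
\>1.\ reject unless $N\in0..CG$, $\sum_cQ'_{\Out}(\xi_c)=N$ and $\sum_cQ'_{\Err}(\xi_c)=0$\\
\>2.\ broadcast $\theta$ and a uniformly random $r\in E$\\
\>3.\ each PE computes $u(r)$ for its inputs $u$\\
\>4.\ run the schedule, with ring elements for bits and polynomials for gates\\
\>5.\ obtain $Q_{\Out}(r)$, $Q_{\Err}(r)$, $Q'_{\Out}(r)$, $Q'_{\Err}(r)$ by an all-reduction\\
\>6.\ accept iff $Q_{\Out}(r)=Q'_{\Out}(r)$ and $Q_{\Err}(r)=Q'_{\Err}(r)$
\end{tabbing}
\caption{The batch checker. The asserted polynomials $Q'_{\Out}$ and $Q'_{\Err}$ have degree at most $D$, and their coefficients are distributed over the PEs.}\label{alg}
\end{figure}

\begin{proof}[Proof (Theorem~\ref{thm:batch})]
The values of $Q_{\Out}$ and $Q_{\Err}$ at $\xi_c$ are those of $\Out$ and $\Err$ in column $c$. If $N$ is correct, a good $\theta$ from Lemma~\ref{lem:err} and the true polynomials are always accepted. If $N$ is wrong, the lemma shows that the true polynomials fail step~1 for every $\theta$. A certificate that passes step~1 thus contains a false polynomial. It agrees with the true one at $r$ with probability at most $D/|E|\le2^{-w}$.

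A ring element has $\poly(w)$ bits, which gives the bound on $H$ and the cost of step~4. The sums in step~1 and the values $Q'(r)$ are linear forms in the coefficients, so each PE can evaluate its part. After step~4, each term of $\Out$ and $\Err$ is known to the owner of the gate $g$. Steps 1 and 5 therefore need only all-reductions of $O(1)$ ring elements.
\end{proof}

\section{Keyed Sums}\label{s:keyed}

All checkers in Theorem~\ref{thm:main} reduce to the following task. Let $\vee$ be an associative, commutative and idempotent operation on a set $Z$ of \emph{labels}. Each element $x$ has a key, a label $z(x)\in Z$, and a function $\varphi_x\colon Z\to\Z^b$, all known to its PE. For every $z\in Z$, an integer polynomial $P_z$ in $b$ variables is fixed. For each key $j$ that occurs, define
\[z_j=\bigvee_{x\text{ has key }j}z(x),\qquad S_j=\sum_{x\text{ has key }j}\varphi_x(z_j),\qquad\text{and let}\qquad \Phi=\sum_jP_{z_j}(S_j).\]
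We call $\Phi$ a \emph{keyed sum} if $b$, the degrees of the $P_z$, and the bit lengths of keys, labels, entries of $\varphi_x$ and coefficients of $P_z$ are all at most $\poly(w)$. Then $|\Phi|\le\Phi_{\max}$ for a known $\Phi_{\max}=2^{\poly(w)}$. Note that the holder of $x$ does not know $z_j$.

\begin{thm}\label{thm:keyed}
An asserted value of a keyed sum can be checked within the bounds~(\ref{eq:main}), with failure probability $2^{-w}$.
\end{thm}

We may assume that $p$ is a power of two, by adding empty PEs and letting each real PE simulate at most two. This does not change $d$. Cut the binary PE numbers into $d$ blocks of lengths $b_1,\dots,b_d\le\log R$. Routing takes $d$ stages. In each stage a PE has $R$ outgoing \emph{ports}, named by strings of $\log R$ bits. In stage $t$, port $a$ of PE $i$ leads to the PE obtained by overwriting block $t$ of $i$ with the first $b_t$ bits of $a$. Every PE then also has $R$ incoming ports per stage.

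Let $C$ be the least power of two with $C\ge\lceil m/R\rceil$. A hash function $h$ gives each key $j$ a column $c(j)\in1..C$ and ports $a_1(j),\dots,a_d(j)$. Key $j$ starts at all PEs that hold it and takes port $a_t(j)$ in stage $t$. Copies that meet are merged. Its routes form a tree whose root is the single PE reached after stage $d$.

\begin{lem}\label{lem:load}
Let $\lambda=3w+2$. There is a family of hash functions with seeds of $\poly(w)$ bits such that, for every input, some member sends at most $\lambda$ distinct keys of each column through each port.
\end{lem}
\begin{proof}
Take a $(\lambda+1)$-wise independent family, such as polynomials of degree $\lambda$ over a binary field. Fix a column, a stage $t$, a PE $i$ and a port, and let $B=2^{b_1+\dots+b_{t-1}}$. Only $B$ PEs can reach $i$ in the first $t-1$ stages, and they hold at most $mB$ distinct keys. Each of these keys lies in the column and uses the port with probability $1/(CBR)$. The expected number of such keys is at most~$1$. A union bound over sets of $\lambda+1$ keys shows that there are more than $\lambda$ with probability at most $1/(\lambda+1)!<2^{-\lambda}$. There are $CRpd\le4n^2w\le2^\lambda$ choices of column, stage, PE and port.
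\end{proof}

Since copies are merged, the lemma needs no assumption on how often a key occurs.

\begin{lem}\label{lem:circuit}
For every prime $q$ with $\lambda+1<q\le\poly(w)$, there is a distributed circuit of depth $O(d)$ and size $2^{\poly(w)}$ with two sets of gates, called \emph{overflow} and \emph{result} gates. Its table gates have fan-in $\poly(w)$, and its schedule has volume $R\poly(w)$ and $O(\log p)$ startups.

For any $h$ and any column with at most $\lambda$ keys per port in stage~1, the PEs can locally compute inputs to this circuit with the following properties. Some overflow gate is $1$ if and only if more than $\lambda$ keys of the column use some port. Otherwise, the number of result gates with value $1$ is congruent modulo $q$ to the sum of $P_{z_j}(S_j)$ over the keys $j$ of the column.
\end{lem}
\begin{proof}
Each port has $\lambda$ \emph{slots}. A slot is empty or holds a key, its hash value and a label. The slots of stage~1 are inputs. A PE fills one for each of its keys $j$ in the column, using the $\vee$ of its own labels for $j$. For that slot it also supplies, as further inputs that are never sent, the table
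\[z\mapsto\sum\{\varphi_x(z): x\text{ is local and has key }j\}\bmod q\qquad(z\in Z).\]
The circuit makes three passes.

\emph{Pass 1: labels move forward.} After stage $t$, a PE has $R\lambda$ incoming slots. Table gates compare the keys of all pairs of slots. A nonempty slot is \emph{leading} if no earlier slot has the same key, which is one AND.

For each slot we compute the $\vee$ of the labels in all slots with its key. Write $u\le u'$ if $u\vee u'=u'$. For every $u\in Z$, an AND over the slots computes the bit $B_u$ that says whether $u$ is an upper bound of these labels. Their $\vee$ is the least upper bound, that is, the unique $u$ with
\[B_u\wedge\bigwedge_{u':\,u\not\le u'}\neg B_{u'}.\]
Each of its bits is an OR of these conditions. This takes constant depth.

If $t<d$, each leading slot counts the leading slots up to and including itself that have the same next port. It does so modulo $q$, with one $\mathrm{MOD}_q$ gate per residue. If the residue is $i\in1..\lambda$, then key, hash value and combined label are copied to slot $i$ of that port, by an OR of ANDs. If the residue is $\lambda+1$, an overflow gate is set. As $q>\lambda+1$, the first stage with an overloaded port sets an overflow gate. If there is no such stage, no overflow gate is set and every key is forwarded correctly. In that case the root of $j$ obtains $z_j$.

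\emph{Pass 2: labels move back.} For $t=d,\dots,1$, each PE returns $z_j$ along every incoming slot of stage $t$ that holds a key $j$. For $t<d$, it selects this value from the answer to its outgoing slot with key $j$. Finally, each originating PE uses $z_j$ to select an entry of its table. Both selections are ORs of ANDs.

\emph{Pass 3: sums move forward.} The selected vectors travel through the same slots as in Pass~1. An outgoing slot receives the sum modulo $q$ of the incoming vectors with its key. To compute a coordinate, mask the other vectors, feed bit $i$ of each summand into $\mathrm{MOD}_q$ gates through $2^i$ wires, and test all $q$ residues. The routes of $j$ form a tree, so its root obtains $S_j\bmod q$. For each leading slot of stage $d$, table gates write $P_{z_j}(S_j)\bmod q$ in unary on $q-1$ result gates. The result gates of all other slots are $0$.

Each stage of each pass adds constant depth. Its communication is an all-to-all exchange within groups of $2^{b_t}$ PEs, with $R\poly(w)$ bits per PE. Delivery along a hypercube takes $b_t$ messages of at most that length per PE, and $\sum_tb_t=\log p$.
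\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:keyed})]
Take the first primes above $\lambda+1$ until their product exceeds $2\Phi_{\max}$. Their number and sizes are $\poly(w)$. The certificate contains the seed of $h$ and, for each of these primes, the total number $N_q$ of result gates with value $1$ over all columns.

A PE rejects if one of its ports is overloaded in stage~1. For each $q$ we apply Theorem~\ref{thm:batch} twice to the circuit of Lemma~\ref{lem:circuit}, to check that no overflow gate is set and that $N_q$ is correct. We accept an asserted value $\Phi'$ if all these tests pass, $|\Phi'|\le\Phi_{\max}$, and $\Phi'\equiv N_q\pmod q$ for all $q$.

Lemma~\ref{lem:load} provides an accepted certificate when $\Phi'=\Phi$. Conversely, if all tested claims are true, then for any $h$ Lemma~\ref{lem:circuit} gives $N_q\equiv\Phi\pmod q$, and $\Phi'=\Phi$ by the Chinese remainder theorem. The bounds follow from $C\le2\lceil m/R\rceil$, depth $O(d)$ and $\Delta=w^{O(d)}$.
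\end{proof}

\section{Further Checkers}\label{s:more}

We now prove the upper bounds of Theorem~\ref{thm:main}. Each checker tests a constant number of keyed sums. A label may have several components, which are combined separately. Elements that do not contribute to a component use an added least value, and unspecified entries of $\varphi_x$ are $0$. Besides minimum, maximum and Boolean \emph{or}, we use the idempotent operation that unites two sets and keeps their $K$ smallest (or largest) members.

\subsection{Well-Formedness and Duplicate Removal}

Let $z_j$ record whether $j$ occurs in the input, and let $S_j$ count the output elements with key $j$. The result is well-formed exactly if
\[\sum_j\big((S_j-1)^2+[j\text{ is not in the input}]\big)=0.\]
With whole elements as keys, this checks duplicate removal. All aggregation checkers below include this test. They also include the maximum of the asserted values in the label, so that $z_j$ determines $o_j$.

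\subsection{Minimum, Maximum and Idempotent Aggregation}

Suppose that $x\oplus x=x$ for all $x$. Examples are minimum, maximum, bitwise \emph{and} and \emph{or}, greatest common divisor, and merging bounding boxes. Use the input values, combined by $\oplus$, as a component of the label. Let $P_z$ be the constant $1$ if this component differs from the asserted value, and $0$ otherwise. Test $\Phi=0$.

\subsection{Median Aggregation}

We take the median of $T$ distinct values to be the one of rank $\lceil T/2\rceil$. Ties can be broken by identifiers, provided that the result names the identifier of the median. For an input value $x$, let $\varphi_x(z_j)=(\operatorname{sign}(x-o_j),[x=o_j])$. Then $o_j$ is the median exactly if $S_j\in\{(0,1),(1,1)\}$. These are the integer zeros of $P(u,e)=u(u-1)+(e-1)^2$, which is nonnegative on $\Z^2$. Test $\Phi=0$.

\subsection{Join}

Let $A$ and $B$ be sets of pairs. The asserted result $O$ should contain each triple $(j,a,b)$ with $(j,a)\in A$ and $(j,b)\in B$ exactly once, and nothing else. We use four keyed sums.
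\begin{itemize}
\item With triples as keys and $S$ counting their occurrences in $O$, test $\sum S(S-1)=0$.
\item With $(j,a)$ as the key for $A$ and $O$, let the label record membership in $A$. Test that the number of keys not in $A$ is zero. Do the same for $(j,b)$ and $B$.
\item With $j$ as the key, let $S_j=(u_j,u'_j)$ count its elements in $A$ and in $B$. Test $\sum_ju_ju'_j=|O|$, where $|O|$ comes from an all-reduction.
\end{itemize}
The first three sums show that $O$ is a duplicate-free subset of the join. The last shows that it has the size of the join.

\subsection{Floating-Point Sum Aggregation}\label{ss:fp}

Let the values be finite $w$-bit floating-point numbers. Fix a tolerance $\tau$ with $2^{-w}\le\tau\le1/8$. For the lower bound, we assume that the format contains $1$ and a number of size at least $1/\tau$. Let $s_j$ be the exact sum of the values with key $j$, and $W_j$ the sum of their absolute values. The checker must accept a well-formed result if $|o_j-s_j|\le\tau W_j$ for all $j$. It must reject if $|o_j-s_j|>2\tau W_j$ for some $j$. This is the usual backward error criterion, applied to each key at its own scale.

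We first estimate $W_j$ from a label, in the manner of priority sampling~\cite{DLT}. Give each input value $x$ a set of $2K$ tokens. A token has priority $|x|/u$, where $u$ is uniform in $\{1/L,2/L,\dots,1\}$ and $L$ is the least power of two with $L\ge2Kn$. The numbers $u$ are $(2w+4)$-wise independent, and the certificate contains their seed. The label keeps the $K$ tokens of highest priority, with ties broken by identifiers. Let $\hat W_j$ be half of the $K$-th highest priority. For every seed, $|x|\le2\hat W_j$ for all input values $x$ with key $j$, and $\hat W_j=0$ if and only if $W_j=0$.

\begin{lem}
For a suitable $K=O(w)$, some seed gives $0.99\,W_j\le\hat W_j\le1.01\,W_j$ for all $j$.
\end{lem}
\begin{proof}
For $y\ge W_j>0$, the expected number of tokens with priority at least $y$ is within $1$ of $2KW_j/y$. We need at least $K$ such tokens for $y=1.98\,W_j$, and fewer than $K$ for $y=2.02\,W_j$. A sum of $\kappa$-wise independent bits with mean $\mu$ deviates by $\varepsilon\mu$ or more with probability at most $e^{-\lfloor\kappa/2\rfloor}$, provided that $\varepsilon\le1$ and $\kappa\le\varepsilon^2\mu/2$~\cite{SSS}. Take $\varepsilon=1/200$, $\kappa=2w+4$ and $K$ a large multiple of $w$, and sum over at most $2n$ events.
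\end{proof}

One keyed sum tests that no key has $|o_j|>2\hat W_j$. This settles the keys with $\hat W_j=0$, which we omit below by setting $P_z=0$. Let $B=2^{2w+10}$ and
\[U_j=\lfloor Bo_j/\hat W_j\rfloor-\sum_x\lfloor Bx/\hat W_j\rfloor,\qquad V_j=\sum_x\lfloor B|x|/\hat W_j\rfloor-B,\]
where $x$ ranges over the input values with key $j$. Each rounded term depends on one element and on $z_j$. We replace it by $0$ for labels where its absolute value would exceed $2B$, which changes nothing if the first test holds. The certificate states the two keyed sums below. The checker verifies them and requires
\[\sum_jU_j^{16w}\le n\,(1.1\,\tau B)^{16w}\qquad\text{and}\qquad\sum_jV_j^{16w}\le n\,(B/10)^{16w}.\]

Rounding changes $U_j$ and $V_j$ by at most $n\le\tau B/1000$. For an accurate result and a good seed, we therefore have $|o_j|\le2\hat W_j$, $|U_j|\le1.1\,\tau B$ and $|V_j|\le B/10$, and all tests pass.

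Conversely, suppose that the tests hold for some seed. Since $n^{1/(16w)}<1.05$, every key has $|U_j|\le1.16\,\tau B$ and $|V_j|\le0.11\,B$. These give $|o_j-s_j|\le1.2\,\tau\hat W_j$ and $W_j\ge0.8\,\hat W_j$, so $|o_j-s_j|\le2\tau W_j$.

\subsection{Aggregation over a Fixed Finite Monoid}

Let $M$ be a fixed finite commutative monoid. Constants may now depend on $M$. Write $c\cdot a$ for the sum of $c$ copies of $a$, and choose $\omega\ge2$ with $\omega\cdot a=2\omega\cdot a$ for all $a\in M$. For a given key, let $S=(c_a)_{a\in M}$ count the input values. The label keeps, for each $a$, the $\omega$ smallest identifiers of input elements with value $a$. It thus determines the set $I=\{a:c_a\ge\omega\}$ and the partial result $u=\bigoplus_{a\notin I}c_a\cdot a$. The correct result is $f((c_a\bmod\omega)_{a\in I})$, where
\[f\colon(\Z/\omega)^I\to M,\qquad f(c)=u\oplus\bigoplus_{a\in I}(\omega+c_a)\cdot a\]
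does not depend on the choice of nonnegative representatives.

If $f(c)=f(c')$, then $f(c+e)=f(c'+e)$ for every $e$, by adding $\bigoplus_ae_a\cdot a$ to both sides. The nonempty fibres of $f$ are therefore the cosets of a subgroup. A subgroup of a finite abelian group is the product of its Sylow subgroups. Hence $c\in f^{-1}(o_j)$ if and only if, for every maximal prime power $\pi^\nu$ dividing $\omega$, the vector $c\bmod\pi^\nu$ lies in the reduction of $f^{-1}(o_j)$ modulo $\pi^\nu$.

We test each $\pi$ separately. By Lucas' theorem, digit $i$ of $c_a$ in base $\pi$ is $\binom{c_a}{\pi^i}\bmod\pi$. Every function of finitely many digits is a polynomial modulo $\pi$. So there is an integer-valued polynomial $F_z(S)$ of constant size that is congruent modulo $\pi$ to $1$ if the key violates the condition for $\pi$, and to $0$ otherwise. By~(\ref{eq:amp}), the sum $\sum_jA_{w+1}(F_{z_j}(S_j))$ is congruent to the number of violating keys modulo $\pi^{w+1}>n$. Multiplying by a common denominator of $O(w^2)$ bits turns it into a keyed sum. The certificate states its value. The checker verifies this value, divides by the denominator, and tests for $0$ modulo $\pi^{w+1}$.

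This completes the upper bounds of Theorem~\ref{thm:main}.

\subsection{Other Operations}

For GroupBy with at most $T=\poly(w)$ elements per key, let the label keep the $T+1$ smallest pairs of identifier and input value. It then contains the whole group or shows that the group is too large, and $P_z$ can indicate a wrong result.

\begin{cor}
GroupBy with groups of size $\poly(w)$ and any group function with $w$-bit results can be checked within the bounds~(\ref{eq:main}).
\end{cor}

Reduce functions without further structure can be handled at a higher degree.

\begin{cor}\label{cor:any}
Aggregation with any reduce function on $w$-bit values can be checked with volume $R\poly(w)$, $O(\log p)$ startups and $\lceil m/R\rceil w^{O(d)}$ certificate bits \emph{per PE}. For $p\le m^{O(1)}$, volume and certificate share can both be $\sqrt m\poly(w)$.
\end{cor}
\begin{proof}
Proceed as for idempotent functions. Idempotence was used only to combine labels in Pass~1. In stage $t$, a key reaches a PE from at most $2^{b_t}$ PEs, at most once from each. For each incoming slot, select the label with its key from each of these PEs in constant depth, and combine the selected labels by table gates of fan-in $2^{b_t}\poly(w)$. Now $\Delta=p\,w^{O(d)}$, so $H$ grows by a factor $p\,w^{O(d)}$. For the last claim, take $R=\Theta(\sqrt m)$.
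\end{proof}

\paragraph{Local Work} In general, our checkers may take local time $2^{\poly(w)}$. For minimum, maximum, duplicate removal and Join, $\varphi_x$ does not depend on $z$, so its table and Pass~2 can be dropped. Labels can be combined by pairwise comparisons. The remaining table gates compare strings or act on $O(\log q)$ bits, and can be replaced by constant-depth circuits of size $\poly(w)$. A PE then owns $R^2\poly(w)$ wires and encodes $CR\poly(w)$ input bits. Its local work is $(m+R^2+H/p)\poly(w)$, once input-independent constants have been precomputed (the rings, the Lagrange denominators and the sums $\sum_c\xi_c^{\,i}$).

\section{Lower Bounds}\label{s:lower}

As usual, a message is charged for its address and length, and timing carries no information. The traffic between one PE and all the others is then a two-party protocol with $O(v)$ bits.

\begin{thm}\label{thm:lower}
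Consider median aggregation, duplicate removal, Join, floating-point sum aggregation, or aggregation over any finite commutative monoid that is not a group. Every checker with error at most $1/3$, even two-sided, has $(H+1)v=\Omega(m)$. If it communicates only by broadcasts and reductions over all PEs, with operands of total length $v$, then $(H+1)v=\Omega(n)$. For the aggregations, this holds even if the result is promised to be well-formed.
\end{thm}

We use Klauck's bound~\cite{Kla}, and recall its proof to obtain the product form.

\begin{lem}\label{lem:disj}
If two parties holding $A,B\subseteq1..N$ can verify $A\cap B=\emptyset$ with an $H$-bit certificate, $v\ge1$ bits of communication and error $1/3$, then $(H+1)v=\Omega(N)$.
\end{lem}
\begin{proof}
Razborov~\cite{Raz92} gives constants $0<a,\varepsilon\le1$ and, for large $N$, a distribution in which the sets are disjoint with probability $3/4$ and every rectangle $Q$ satisfies
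\[\Pr[Q,\text{ intersecting}]\ge a\Pr[Q,\text{ disjoint}]-2^{-\varepsilon N}.\]
Repeat the protocol with the same certificate until its error is $\eta=a2^{-H-2}$. This takes $c=O((H+1)v)$ bits. Fix a certificate that is valid for a $2^{-H}$ fraction of the disjoint pairs. The protocol then accepts disjoint pairs of mass at least $2^{-H-1}$ and intersecting pairs of mass at most $\eta$. Summing over the at most $2^c$ accepting rectangles and averaging over the random bits gives $\eta\ge2\eta-2^{c-\varepsilon N}$. Thus $c+H\ge\varepsilon N-O(1)$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:lower})]
Alice and Bob build an instance with keys $1..N$ whose asserted result is correct exactly if $A\cap B=\emptyset$. Each holds at most two elements per key.

\emph{Monoids.} Some element has no inverse, and one of its multiples is an idempotent $e\ne0$. Alice has $(j,0)$ for $j\in A$ and $(j,e)$ otherwise. Bob does the same with $B$. Every asserted value is $e$.

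\emph{Median.} Alice has the value $3$ if $j\in A$ and $1$ otherwise, and asserts that her value is the median. Bob has the values $0$ and $2$ if $j\in B$, and $0$ and $4$ otherwise.

\emph{Duplicate removal and Join.} The inputs are $A$ and $B$. For duplicate removal, both parties assert their own input as their part of the result. For Join, the asserted result is empty.

\emph{Floating-point sums.} Fix a number $u\ge1/\tau$. Alice has the value $1$ if $j\in A$ and $u$ otherwise, and asserts that her value is the sum. Bob has the value $1$ if $j\in B$. The error is $W_j/2>2\tau W_j$ for $j\in A\cap B$, and at most $\tau W_j$ otherwise.

For the first bound, take $N=\lfloor m/2\rfloor$. Alice simulates one PE and Bob simulates the rest. For the second, take $N=\Omega(n)$ and let each simulate about half of the PEs. A broadcast or reduction on $b$ bits costs them $O(b)$ bits. Lemma~\ref{lem:disj} gives both claims.
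\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The monoid instance has groups of size two, so it also covers GroupBy with minimum as the group function.

\begin{cor}\label{cor:balanced}
Let $w$ be polylogarithmic in $n$, and let the cost of a checker be the larger of $v$ and the longest share of the certificate. For the operations of Theorem~\ref{thm:main}, the optimal cost is $\Omega(\sqrt n/p)$ and at most $(1+\sqrt n/p)\,n^{o(1)}$. For constant $\varepsilon>0$ and $p\ge n^{1/2+\varepsilon}$, it is polylogarithmic.
\end{cor}
\begin{proof}
Cost $c$ implies $(pc+1)c=\Omega(n/p)$. For the upper bound, take $R=\Theta(\sqrt n/p+2^{\sqrt{\log n}})$, so that $w^{O(d)}=n^{o(1)}$. For the last claim, take $R=w^{\Theta(1/\varepsilon)}$ so large that $w^{O(d)}\le p^\varepsilon\poly(w)$. Then $H\le mp^\varepsilon\poly(w)\le p\poly(w)$.
\end{proof}

The sum checker of~\cite{HS} assumes $x\oplus y\ne x$ for all $y\ne0$. By the idempotent $e$ above, a finite commutative monoid satisfies this exactly if it is a group. That assumption is therefore the precise limit of cheap checking without a certificate.

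\begin{cor}
Fix a finite commutative monoid, let $w$ be polylogarithmic in $n$, and let results be promised to be well-formed. If the monoid is a group, aggregation can be checked with $H=0$ and $v=O(w)$. Otherwise, for $H\le m$, volume $\Omega(m/(H+1))$ is necessary, and this is attained up to factors $n^{o(1)}$ in $v$ and $H+1$.
\end{cor}
\begin{proof}
The second case is Theorem~\ref{thm:main}. The first is the usual fingerprint. For each cyclic factor $\Z/q^\ell$ of the group, let $s_j$ be the correct sum for key $j$. One all-reduction evaluates $\sum_j(o_j-s_j)X^j$, which has degree below $2^w$, at a random point of a set $E$ of size $\Theta(2^{2w})$.
\end{proof}

The promise is needed for groups. If both parties assert their own input as the result, all per-key totals are right, but the result is well-formed only if their keys are disjoint. Without the promise, even sum aggregation requires $(H+1)v=\Omega(m)$.

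\section{Conclusions}

Minimum, median, Join and floating-point summation cannot be checked with $o(n/p)$ bits of bottleneck volume unless a certificate is supplied. With a certificate, and under the conditions of Table~\ref{tbl}, none of them needs a replicated result or access to the internals of the operation. For elements of polylogarithmic length, the optimal product of total certificate length and bottleneck volume is $n/p$, up to a factor $n^{o(1)}$.

\subsubsection*{Future Work}
The main obstacle to practical use is the cost of the certificate. The direct way to compute it evaluates the encoded shuffle at $D+1$ points, which is more work than the operation itself. It is also open whether $w^{O(d)}$ can be replaced by $\poly(w)$, and whether the factor $p$ in Corollary~\ref{cor:any} is necessary. Saturating addition with a large cap is a natural test case, since it requires exact threshold comparisons.

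\end{document}
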